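# Compositional Synthesis of Signal Temporal Logic Tasks from Weakly Satisfied Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when local assume-guarantee contracts imply a global signal temporal logic (STL) task in a finite network of continuous-time systems. The rule of Liu, Saoud, Jagtap, Dimarogonas and Zamani requires every subsystem to keep its guarantee for a uniform time after its assumption fails. We prove a rule that contains theirs and needs only weak satisfaction on sufficiently well-posed feedback loops. On these loops, the time-varying guarantee sets must be bounded and contain an absolutely continuous signal, and each subsystem must have closed guarantee sets or an open set of initial states. Locally Lipschitz closed loops qualify on every graph. For subsystems with unique solutions, we give two converse results, one in terms of uniqueness for the network and one in terms of a spectral Osgood integral of the moduli of continuity. When this integral diverges, circular reasoning is also sound for arbitrary bounded-horizon STL contracts that are satisfiable and confine the states to compact sets. Finally, for Lipschitz plants that meet their guarantees against compact convex sets of coupling terms, a local dynamic controller removes the need for uniqueness.

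## I. Introduction

Large cyber-physical systems are usually designed one component at a time. Assume-guarantee contracts (AGCs) support this practice: each component promises a property as long as its neighbors keep their own promises. On a feedback loop this argument is circular, and something more is needed to make it sound.

Liu et al. [1] addressed this issue for a fragment of signal temporal logic [2]. Following [3], they encode each task by a funnel, which is an open time-varying set. Their main compositionality result [1, Thm. III.4] requires *uniform strong satisfaction* from every subsystem, meaning that the guarantee outlasts the assumption by a time $\delta>0$. They verify this property by making the subsystem tolerate a strictly larger assumption [1, Prop. IV.5]. A subsystem that operates at its actuator limit may have no such reserve (see Section V-A).

This paper determines conditions under which the reserve is unnecessary. We start from *weak satisfaction*, where the guarantee holds only as long as the assumption does, and show that uniqueness of solutions can break the circularity.

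**Related work:** Weak and strong satisfaction come from Saoud, Girard and Fribourg [4]. They show that weak satisfaction suffices on acyclic graphs and can fail on cycles, and that strong satisfaction suffices for closed guarantees. They also allow weak satisfaction on cycles for Lipschitz dynamics and invariance contracts with constant closed sets. Invariance contracts are studied further in [5], and for hybrid systems in [6]. The journal extension [7] of [1] treats collaborative tasks, with weak satisfaction on acyclic graphs and uniform strong satisfaction otherwise. The complementary problem of decomposing a global STL formula into contracts is considered in [8].

Our proofs use several classical ideas. These are Osgood's uniqueness test, Tonelli's delayed approximations and the convergence of successive approximations (see [9]), waveform relaxation [10], the fixed-point induction of timed process algebra [11], and control with a guide [12]. We are not aware of an earlier statement of the rules below or of the spectral test in Lemma III.3.

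We make three contributions:

- *Compositionality rules.* Theorem III.7 contains [1, Thm. III.4] and, for contracts given by time-varying sets, the acyclic and closed-guarantee rules above. It also covers well-posed loops in which no subsystem satisfies its contract strongly. Section III-D shows that its hypotheses are tight.
- *Controller synthesis.* For the funnels of [1] and continuous closed loops that are locally Lipschitz in their own state, no enlargement of the assumption is needed (Corollary IV.4). Irregular feedback on Lipschitz plants is handled by Theorem IV.3, under a convexity condition on the coupling.
- *Specifications.* Under the spectral Osgood condition, Theorem IV.5 gives a circular rule for all bounded-horizon STL formulae on compact state sets, including nesting, disjunction and until.

## II. Preliminaries and Problem Formulation

**Notation:** We write $|\cdot|$ for the Euclidean norm, $y_+=\max\{y,0\}$, and $\operatorname{sr}(M)$ for the spectral radius of $M$. A *signal* is a locally absolutely continuous function of time. The letter $J$ denotes an interval $[0,T]$ or $[0,\infty)$.

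### A. Signal temporal logic

Formulae are built from predicates $\mu=(\mathcal P(x)\ge0)$, with $\mathcal P$ continuous, using $\neg$, $\wedge$, $F_{[a,b]}$, $G_{[a,b]}$ and $\mathcal U_{[a,b]}$, where $0\le a\le b<\infty$. The robustness [13] is defined by $\rho^\mu(x,t)=\mathcal P(x(t))$, $\rho^{\neg\phi}=-\rho^\phi$, $\rho^{\phi_1\wedge\phi_2}=\min\{\rho^{\phi_1},\rho^{\phi_2}\}$ and

$$\rho^{\phi_1\mathcal U_{[a,b]}\phi_2}(x,t)=\max_{s\in[t+a,t+b]}\min\Big\{\rho^{\phi_2}(x,s),\min_{s'\in[t,s]}\rho^{\phi_1}(x,s')\Big\}.$$

For $F_{[a,b]}$ and $G_{[a,b]}$ one takes the maximum and the minimum over $[t+a,t+b]$. Positive robustness implies satisfaction. The value $\rho^\phi(x,0)$ depends only on the restriction of $x$ to a bounded interval. By induction on $\phi$, it is continuous under uniform convergence on that interval.

### B. Interconnected control systems

Let $I=\{1,\dots,N\}$, and let $\mathcal N_i\subseteq I\setminus\{i\}$ be the in-neighbors of $i$. The plants in [1] are

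$$\dot x_i=f_i(x_i)+g_i(x_i)u_i+h_i(w_i),\tag{1}$$

where $w_i$ is the internal input. We work with the subsystems obtained after local controllers have been chosen.

**Definition II.1** (Closed-loop subsystem). A subsystem $\Sigma_i$ consists of a set $X_i^0\subseteq\mathbb R^{n_i}$ and a set of *trajectories*. Each trajectory is a pair of signals $(x_i,w_i)$ on some $J$, with $x_i(0)\in X_i^0$. The subsystem is *regular* if its trajectories are exactly the pairs of this kind that satisfy

$$\dot x_i(t)\in\mathcal F_i(t,x_i(t),w_i(t))\quad\text{for almost all }t,\tag{2}$$

where $\mathcal F_i$ is defined everywhere, is upper semicontinuous, and has nonempty compact convex values.

A plant (1) with continuous data is regular under any continuous feedback. It is also regular under any locally bounded feedback if solutions are understood in the sense of Krasovskii.

The map $\mathcal F_i$ is bounded on bounded sets. We use two further standard facts, for which see [14, §5] and [15, Thm. 1.4.1].

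- **(F1)** For a bounded measurable input, (2) has local solutions forward and backward from every point. A solution can be continued as long as it stays bounded.
- **(F2)** Suppose solutions $y^n$ on a compact interval converge uniformly to $y$, and their inputs are uniformly bounded and converge almost everywhere to $w$. Then $y$ is a solution for the input $w$.

**Definition II.2** (Interconnection). A trajectory of the network $\Sigma$ is a signal $x=(x_i)_{i\in I}$ such that each $(x_i,w_i)$, with $w_i=(x_j)_{j\in\mathcal N_i}$, is a trajectory of $\Sigma_i$. For $S\subseteq I$ and given *external signals* $x_j$, $j\notin S$, an *$S$-solution* is a family $(x_i)_{i\in S}$ that meets this requirement for all $i\in S$.

**Definition II.3** (Uniqueness). A set $S$ of regular subsystems is *forward unique* if any two $S$-solutions with the same initial state and external signals agree on their common domain. A regular subsystem is *backward unique* if any two solutions of (2) on an interval $[s,t]$, with the same input signal and the same value at $t$, coincide.

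**Problem II.4.** Given local STL tasks $\phi_i$, find conditions under which weakly satisfied local contracts imply that $\Sigma$ satisfies $\bigwedge_i\phi_i$.

## III. Assume-Guarantee Contracts and Compositional Reasoning

We first recall the notions of satisfaction and establish a uniqueness test for networks. We then prove the compositionality result and examine its hypotheses.

### A. Contracts

A *tube* $G$ assigns a set $G(t)$ to each $t\ge0$. A *selection* of $G$ is a signal $y$ with $y(t)\in G(t)$ on its domain. A tube is *admissible* if it is bounded on bounded time intervals and has a selection on $[0,\infty)$. No closedness, convexity or measurability is required.

**Definition III.1** (Contracts [1], [4]). A contract is a pair of tubes $\mathcal C_i=(A_i,G_i)$. For a trajectory on $J$ and $t\in J$, consider the implication

$$w_i(s)\in A_i(s)\ \ \forall s\in[0,t]\quad\Longrightarrow\quad x_i(s)\in G_i(s)\ \ \forall s\in[0,t+\delta]\cap J.$$

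The subsystem satisfies $\mathcal C_i$

- *weakly* if the implication always holds with $\delta=0$;
- *strongly* if it holds with some $\delta>0$ that may depend on the trajectory and on $t$;
- *uniformly strongly* if it holds with some $\delta>0$ that may depend on the trajectory only.

A regular subsystem satisfies $\mathcal C_i$ *weakly for measurable inputs* if the implication with $\delta=0$ holds for all solutions of (2) from $X_i^0$ with locally bounded measurable $w_i$.

The contracts are *compatible* if $X_i^0\subseteq G_i(0)$ and $\prod_{j\in\mathcal N_i}G_j(t)\subseteq A_i(t)$ for all $i$ and $t$. We write $\Sigma\models\mathcal C$ if, along every network trajectory, each $x_i$ is a selection of $G_i$.

### B. An Osgood test for networks

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Let $\Omega=(\omega_{ij})$ be a square matrix of moduli. The zero pattern of $\Omega(r)$ is the same for all $r>0$. Its strongly connected components $b$ index principal submatrices $\Omega_b$, which we call *blocks*. We consider the condition

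$$\int_0^1\frac{dr}{\operatorname{sr}(\Omega_b(r))}=\infty\quad\text{for every nonzero block }\Omega_b.\tag{O}$$

**Definition III.2.** A set $S$ of regular subsystems is *Osgood* if, on each bounded set of times, states and inputs, there is a matrix of moduli $(\omega_{ij})_{i,j\in S}$ satisfying (O) such that

$$\langle y-y',v-v'\rangle\le|y-y'|\Big(\omega_{ii}(|y-y'|)+\sum_{j\in\mathcal N_i\cap S}\omega_{ij}(|w_j-w_j'|)\Big)\tag{3}$$

for all $i\in S$, $v\in\mathcal F_i(t,y,w)$ and $v'\in\mathcal F_i(t,y',w')$. Here $w_j$ is the component of $w$ supplied by neighbor $j$, and $w,w'$ agree in their components outside $S$.

Locally Lipschitz vector fields satisfy this definition with linear moduli. Since (3) is one-sided, it also admits monotone relays.

**Lemma III.3.** Let $\Omega$ be a matrix of moduli and $T>0$.

(a) If (O) holds, then every continuous $e\ge0$ on $[0,T]$ with $e_i(t)\le\int_0^t\sum_j\omega_{ij}(e_j(s))\,ds$ for all $i,t$ is zero.

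(b) If (O) fails, then $\dot z_i=\sum_j\omega_{ij}(z_j)$, $z(0)=0$, has a nonnegative solution with $z(T)\ne0$.

*Proof.* Fix a nonzero block $b$ of size $q$ and put $\lambda(r)=\operatorname{sr}(\Omega_b(r))/r$. By concavity, the entries of $\Omega_b(r)/r$ are nonincreasing in $r$. Hence $\lambda$ is continuous and nonincreasing. Let $c$ be the smallest nonzero entry of $\Omega_b(1)$. For $r\le1$, every nonzero entry of $\Omega_b(r)/r$ is at least $c$. Every row has such an entry, so $\lambda(r)\ge c$.

Let $p(r)$ be the left Perron vector of $\Omega_b(r)$ with largest entry $1$. If $\omega_{ij}\ne0$, then $\lambda(r)p_j(r)\ge c\,p_i(r)$. Irreducibility gives

$$\min_j p_j(r)\ge1/\kappa(r),\qquad\kappa(r):=(\lambda(r)/c)^{q-1}.$$

If $\lambda$ is unbounded, choose $r_n\downarrow0$ with $\lambda(r_n)=2^n$ for all large $n$, and put $\ell_n=\ln(r_{n-1}/r_n)$. Then

$$2^{-n}\ell_n\le\int_{r_n}^{r_{n-1}}\frac{dr}{r\lambda(r)}\le2^{1-n}\ell_n,\qquad\sum_n2^{-n}\ln\kappa(r_n)<\infty.\tag{4}$$

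(a) Order the blocks so that each depends only on itself and earlier blocks. Assume that $e$ vanishes on the blocks before $b$. If $\Omega_b=0$, then $e$ vanishes on $b$ too.

Otherwise, let $z_i\ge e_i$ be the integral in the hypothesis and set $m=\max_{i\in b}z_i$. Suppose $m(T)>0$, and take $0<r<R\le\min\{1,m(T)\}$. Every modulus satisfies $\omega(y)\le(y+r)\omega(r)/r$. Therefore

$$W=\sum_{i\in b}p_i(r)(z_i+r)\quad\text{satisfies}\quad\dot W\le\lambda(r)W.$$

We have $W\le2qr$ when $m=r$, and $W\ge R/\kappa(r)$ when $m=R$. The time between the first passages of $m$ through $r$ and $R$ is thus at least

$$\frac{\ln(R/r)-\ln(2q\kappa(r))}{\lambda(r)}.$$

If $\lambda$ is bounded, this tends to infinity as $r\to0$. If not, its sum over the pairs $(r_n,r_{n-1})$ diverges by (O) and (4). Both cases contradict $T<\infty$.

(b) Take a block with a finite integral. Its function $\lambda$ is unbounded. Let $z^n$ solve the full system with all initial components equal to $r_n$. It is nondecreasing, and it exists for all time because moduli grow at most linearly.

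While $m=\max_{i\in b}z_i^n\le R$, concavity shows that $W=\sum_{i\in b}p_i(R)z_i^n$ satisfies $\dot W\ge\lambda(R)W$. Also $m/\kappa(R)\le W\le qR$. Hence $m$ passes from $r_k$ to $r_{k-1}$ in time at most

$$2^{1-k}\big(\ell_k+\ln(q\kappa(r_{k-1}))\big).$$

By (4), the sum of these times over $k>n_0$ is at most $T$ for some $n_0$. Thus $\max_iz_i^n(T)\ge r_{n_0}$ for all $n>n_0$. The $z^n$ are uniformly bounded and uniformly Lipschitz on $[0,T]$, and the limit of a convergent subsequence is the required solution. ∎

**Lemma III.4** (Relaxation). Let $S$ be Osgood and let $x$ be an $S$-solution on $[0,T]$. Let $x^0,x^1,\dots$ be uniformly bounded signals. Suppose each $x_i^{n+1}$ solves (2) from $x_i(0)$, driven by the $x_j^n$, $j\in S$, and by the external signals of $x$. Then $x^n\to x$ uniformly.

*Proof.* The functions $e_i^n=|x_i^n-x_i|$, $n\ge1$, are uniformly bounded and uniformly Lipschitz. Apply (3) where $e_i^{n+1}>0$, and note that $\dot e_i^{n+1}=0$ almost everywhere on the zero set of $e_i^{n+1}$. This gives

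$$e_i^{n+1}(t)\le\int_0^t\Big(\omega_{ii}(e_i^{n+1})+\sum_{j\ne i}\omega_{ij}(e_j^n)\Big)ds.$$

By Fatou's lemma, the Lipschitz functions $e_i=\limsup_ne_i^n$ satisfy the hypothesis of Lemma III.3(a). They therefore vanish, and equicontinuity makes the convergence uniform. ∎

### C. Compositional reasoning via weak satisfaction

The next lemma needs no uniqueness. It shows that some solution is always a limit of signals that meet the guarantees.

**Lemma III.5** (Delayed interconnection). Let the contracts be compatible. Let $S$ consist of regular subsystems that have admissible guarantees and satisfy their contracts weakly for measurable inputs. Fix initial states in $X_i^0$, $i\in S$, and external signals on $[0,T]$ such that those feeding $S$ are selections of their guarantees. Then some $S$-solution with these data is a uniform limit of selections of $\prod_{i\in S}G_i$ on $[0,T]$.

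*Proof.* For $j\in S$, the selections of $G_j$ on $[0,T]$ form a nonempty subset of a separable metric space under the uniform norm. Choose a dense sequence $y_{j,1},y_{j,2},\dots$ among them, and put

$$d_j(t,y)=\inf_k|y-y_{j,k}(t)|.$$

Define $\pi_j^n(t,y)=y_{j,k}(t)$, where $k$ is the least index with $|y-y_{j,k}(t)|<d_j(t,y)+1/n$. This map is Borel and takes values in $G_j(t)$.

Let $x_i^n(t)$ equal the initial state for $t\le0$. On successive intervals of length $1/n$, solve (2) with the external signals and with

$$\pi_j^n\big(t,x_j^n(t-1/n)\big)$$

as the input from each neighbor $j\in S$. The resulting input is bounded, measurable and lies in $A_i(t)$. Weak satisfaction keeps $x_i^n$ in the bounded tube $G_i$, so by (F1) the construction reaches $T$. The $x_i^n$ have a common Lipschitz constant $M$.

Each $x_j^n$ is itself a selection of $G_j$, so $d_j(t,x_j^n(t))=0$. Consequently $d_j(t,x_j^n(t-1/n))\le M/n$, and

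$$\big|\pi_j^n(t,x_j^n(t-1/n))-x_j^n(t)\big|\le(2M+1)/n.$$

A subsequence of $x^n$ converges uniformly, and the inputs converge to the corresponding components of its limit. By (F2), the limit is an $S$-solution. ∎

A limit of selections need only lie in the closure of a guarantee. To recover the guarantee itself, we solve the subsystem backward from the point in question.

**Lemma III.6** (Backward shooting). Let $\Sigma_i$ be regular and backward unique, let $X_i^0$ be open, and let $\mathcal C_i$ be weakly satisfied. Let $(x_i,w_i)$ be a trajectory on $[0,T]$. If uniformly bounded selections $w^n$ of $A_i$ on $[0,T]$ converge to $w_i$ almost everywhere, then $x_i$ is a selection of $G_i$.

*Proof.* Fix $t\in[0,T]$. Solve (2) backward from $y^n(t)=x_i(t)$ with input $w^n$. Stop at the first time $s_n$, going backward, at which $|y^n(s_n)-x_i(s_n)|=1$ or $s_n=0$. Extend $y^n$ constantly to $[0,s_n]$.

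These functions are uniformly bounded and uniformly Lipschitz. Along a subsequence, $s_n\to s$ and $y^n\to y$ uniformly. By (F2), applied on compact subintervals of $(s,t]$, the limit solves (2) on $[s,t]$ with input $w_i$. Since $y(t)=x_i(t)$, backward uniqueness gives $y=x_i$ on $[s,t]$.

It follows that $|y^n(s_n)-x_i(s_n)|\to0$. For large $n$ we therefore have $s_n=0$ and $y^n(0)\in X_i^0$. Then $(y^n,w^n)$ is a trajectory on $[0,t]$ whose input meets the assumption. Hence $x_i(t)=y^n(t)\in G_i(t)$. ∎

Call a subsystem an *anchor* if it satisfies its contract uniformly strongly, or if it satisfies it strongly and $G_i$ has a closed graph. Delete the anchors from the interconnection graph. A *residual loop* is a strongly connected component of the remaining graph with at least two vertices. We can now state the main result.

**Theorem III.7.** Let the contracts be compatible and weakly satisfied. Suppose that every residual loop $S$ consists of regular subsystems with admissible guarantees and has the following two properties.

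**(A)** At least one of the following holds:

- (A1) $S$ is forward unique, and its contracts are weakly satisfied for measurable inputs;
- (A2) $S$ is Osgood.

**(B)** For each $i\in S$, at least one of the following holds:

- (B1) $G_i(t)$ is closed for every $t$;
- (B2) $X_i^0$ is open and $\Sigma_i$ is backward unique.

Then $\Sigma\models\mathcal C$.

*Proof.* Let $x$ be a network trajectory on $J$.

*Step 1: if the guarantees of the anchors hold on $[0,T]\subseteq J$, then all guarantees hold there.* Treat the strongly connected components $S$ of the remaining graph in topological order. When $S$ is reached, all its in-neighbors outside $S$ meet their guarantees on $[0,T]$. If $S$ is a single vertex, weak satisfaction gives its guarantee.

Let $S$ be a residual loop. We claim that $(x_i)_{i\in S}$ is a uniform limit of selections $x^n$ of $\prod_{i\in S}G_i$ on $[0,T]$. Under (A1), this follows from Lemma III.5 and forward uniqueness. Under (A2), take any selection $x^0$ and define $x^{n+1}$ as in Lemma III.4. By weak satisfaction, boundedness of the tubes and (F1), each iterate exists on $[0,T]$ and is again a selection. Lemma III.4 then proves the claim.

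If $i$ satisfies (B1), the claim gives $x_i(t)\in G_i(t)$ directly. If $i$ satisfies (B2), apply Lemma III.6 to the inputs formed from $x^n$ and the external signals.

*Step 2: continuation in time.* All guarantees hold at time $0$. Let $T^*$ be the supremum of the $t\in J$ such that they all hold on $[0,t]$. If $T^*=\infty$, we are done. Otherwise $T^*\in J$.

The anchors meet their guarantees at $T^*$. This is clear if $T^*=0$. If $T^*>0$, it follows from closedness of the graph, or from uniform strong satisfaction at a time in $[0,T^*)$ within $\delta$ of $T^*$. By Step 1, all guarantees hold on $[0,T^*]$.

The finitely many anchors therefore meet their guarantees on $[0,T^*+\delta']\cap J$ for some $\delta'>0$. By Step 1 again, so do all subsystems. Hence $T^*$ is the right endpoint of $J$. ∎

If every subsystem satisfies its contract uniformly strongly, there are no residual loops and Theorem III.7 reduces to [1, Thm. III.4]. There are also none if every cycle contains an anchor. At the other extreme, no anchor is needed.

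**Corollary III.8.** Let every $\mathcal F_i$ be single-valued, continuous, and Lipschitz in $(x_i,w_i)$ on bounded sets. Let the contracts be compatible and weakly satisfied, with admissible guarantees. If each subsystem has closed guarantee sets or an open set of initial states, then $\Sigma\models\mathcal C$, and every network trajectory extends to $[0,\infty)$.

*Proof.* The Lipschitz property gives (A2) and backward uniqueness. Trajectories stay in bounded tubes, so they can be continued. ∎

### D. Tightness of the conditions

**Theorem III.9.**

(a) Let all subsystems be regular, each with a single initial state and at most one solution from it for each input signal. Suppose the network has a trajectory on $[0,\infty)$. Then $I$ is forward unique if and only if $\Sigma\models\mathcal C$ for all compatible contracts that have admissible guarantees with closed values and are weakly satisfied for measurable inputs.

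(b) Let $\Omega$ be a matrix of moduli that violates (O), with $\int_0^1dr/\omega_{ii}(r)=\infty$ for every nonzero diagonal entry. Then some network of regular scalar subsystems satisfies (3) with $\Omega$, weakly satisfies compatible contracts with $G_i\equiv X_i^0=[-1,0]$, and has, for each $T>0$, a trajectory violating a guarantee at time $T$.

*Proof.* (a) Forward uniqueness is sufficient by Lemma III.5 with $S=I$. Conversely, let $\bar x$ be a trajectory on $[0,\infty)$. Take $G_i(t)=\{\bar x_i(t)\}$ and $A_i=\prod_{j\in\mathcal N_i}G_j$. These contracts are weakly satisfied for measurable inputs, because the assumption fixes the input and the subsystem solution is unique. Thus $\Sigma\models\mathcal C$ forces every trajectory to agree with $\bar x$.

(b) Take $\dot x_i=\sum_j\omega_{ij}((x_j)_+)$ and $A_i=\prod_{j\in\mathcal N_i}G_j$. Subadditivity of moduli gives (3). Under its assumption, subsystem $i$ obeys $\dot x_i=\omega_{ii}((x_i)_+)$. Its solutions from $[-1,0]$ are constant, by the scalar case of Lemma III.3(a). Lemma III.3(b) supplies the violating trajectory. ∎

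**Example III.10.** Each network below consists of two scalar subsystems, with $A_1=G_2$ and $A_2=G_1$. We write $j$ for the index other than $i$.

1. *Measurable inputs are needed in (A1).* Take
$$\dot x_1=-6x_2^{1/3},\quad\dot x_2=x_1,\quad X_i^0=\{0\},\quad G_1(t)=\{\pm3t^2\},\quad G_2(t)=\{\pm t^3\}.$$
A continuous input follows one branch of its tube, and the response follows a branch of the other tube. So both contracts are weakly satisfied. The network conserves $\frac12x_1^2+\frac92|x_2|^{4/3}$. Its only trajectory is therefore zero, which violates both guarantees.

2. *Backward uniqueness is needed in (B2).* Take $\dot x_i=-2\sqrt{(x_i)_+}+x_j$ and $G_i\equiv X_i^0=(0,1)$. Condition (A2) holds. Under the assumption, the vector field points strictly inward at both endpoints, which gives weak satisfaction. A symmetric network trajectory satisfies $\dot x_i\le-\sqrt{x_i}$ and reaches zero in finite time.

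3. *An open initial set is needed in (B2).* Take $\dot x_i=-x_i+x_j^2$ and $X_i^0=\{0\}$. Let $G_i(t)=(-1,1)$, except that $0$ is removed at $t=1$. Under the assumption, $x_i$ stays in $[0,1)$ and $x_i(1)=\int_0^1e^{s-1}w_i(s)^2ds>0$. The network trajectory is zero and violates the guarantees at $t=1$.

## IV. Decentralized Controller Design

We now give two ways to obtain local controllers that compose, and then draw conclusions for global STL tasks.

### A. Local controller design

A tube is *nonblocking* if each of its selections on an interval $[0,t]$ extends to a selection on $[0,\infty)$. The next result reaches the conclusion of [1, Prop. IV.5] without enlarging the assumption.

**Proposition IV.1.** Let $\Sigma_i$ be regular and backward unique, and let $X_i^0$ be open. Let $G_i$ have an open graph in $[0,\infty)\times\mathbb R^{n_i}$, and let $A_i$ be admissible and nonblocking. Then weak satisfaction of $\mathcal C_i$ implies uniform strong satisfaction.

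*Proof.* Take a trajectory on $J$ with $w_i(0)\in A_i(0)$, as otherwise there is nothing to prove. Let $T$ be the supremum of the $t\in J$ such that the assumption holds on $[0,t]$. If $T=\infty$, weak satisfaction suffices.

If $0<T<\infty$, extend the restriction of $w_i$ to $[0,T-1/n]$ to a selection $w^n$ of $A_i$. Lemma III.6 shows that the guarantee holds on $[0,T]$. For $T=0$, this follows from weak satisfaction. Since the graph of $G_i$ is open, the guarantee holds on $[0,T+\delta]\cap J$ for some $\delta>0$. This $\delta$ works for every $t\le T$. ∎

Without uniqueness, a continuous feedback can defeat composition even on a linear plant.

**Example IV.2.** Let $\dot x_i=K(x_i)+x_j$ for $\{i,j\}=\{1,2\}$, with $A_i\equiv G_i\equiv X_i^0=[-1,0]$. Put $K(y)=0$ for $y\le0$, and

$$K(y)=\min\Big\{\sqrt y,\ \inf_{n\ge1}k_n|y-2^{-n}|\Big\}\quad\text{for }y>0.$$

Choose $k_n\ge4^n$ so large that $\int_0^1dy/(k_n|y-2^{-n}|+y)\le2^{-n}$. Then $K$ is continuous.

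Under the assumption, a solution starting at or below zero cannot reach any level $2^{-n}$, so it stays nonpositive. To enforce the lower bound as well, add the feedback term $(-x_i)_+$, which vanishes for $x_i\ge0$. Both contracts are then weakly satisfied. However, $\int_0^1dy/(K(y)+y)\le3$, so a symmetric network trajectory leaves zero and becomes positive.

We remove this failure by running the feedback on a local copy of the plant. This adapts the guide of Krasovskii and Subbotin [12].

**Theorem IV.3.** Consider plants (1) with locally Lipschitz $f_i,g_i,h_i$, and compatible contracts with admissible guarantees. Let $K_i(t,\xi)$ be an upper semicontinuous feedback with nonempty compact convex values. Let $D_i(t)\supseteq h_i(A_i(t))$ be compact, convex and continuous in the Hausdorff distance. Suppose that every solution of

$$\dot\xi_i\in f_i(\xi_i)+g_i(\xi_i)K_i(t,\xi_i)+D_i(t),\qquad\xi_i(0)\in X_i^0,\tag{5}$$

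is a selection of $G_i$. Apply the decentralized controllers

$$\begin{aligned}&\dot\xi_i=f_i(\xi_i)+g_i(\xi_i)u_i+d_i,\qquad\xi_i(0)=x_i(0)\in X_i^0,\\&u_i\in K_i(t,\xi_i),\qquad d_i\in\operatorname*{argmax}_{d\in D_i(t)}\langle x_i-\xi_i,d\rangle.\end{aligned}\tag{6}$$

Then closed-loop solutions exist, each extends to $[0,\infty)$, and each meets all guarantees.

*Proof.* The set of maximizers in (6) is nonempty, compact and convex, and it is upper semicontinuous in $(t,x_i,\xi_i)$. The closed loop in $(x,\xi)$ is therefore an inclusion to which (F1) applies.

Take any solution on $[0,T]$. Each $\xi_i$ solves (5), so it is a selection of $G_i$. Compatibility gives $h_i(\xi_{\mathcal N_i})\in D_i(t)$, where $\xi_{\mathcal N_i}=(\xi_j)_{j\in\mathcal N_i}$. With $e_i=x_i-\xi_i$, the choice of $d_i$ yields

$$\langle e_i,h_i(w_i)-d_i\rangle\le\langle e_i,h_i(w_i)-h_i(\xi_{\mathcal N_i})\rangle.$$

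States and inputs are bounded on $[0,T]$. Hence, for some $L$ and almost all $t$,

$$\tfrac12\tfrac{d}{dt}|e_i|^2\le L|e_i|\Big(|e_i|+\sum_{j\in\mathcal N_i}|e_j|\Big).$$

Summing over $i$ and applying Gronwall's inequality gives $e\equiv0$. Thus $x_i=\xi_i$ stays in $G_i$, and boundedness allows continuation. ∎

The hypothesis on (5) is weak satisfaction with the coupling term allowed to range over $D_i(t)$. If $h_i(A_i(t))$ is already compact, convex and continuous in $t$, as in Example IV.2, one can take $D_i(t)=h_i(A_i(t))$.

### B. Global task satisfaction

The funnels of [1] have the form

$$G_i(t)=\{y:\rho_i^{\max}-\gamma_i(t)<\rho_i(y)<\rho_i^{\max}\},\qquad A_i=\prod_{j\in\mathcal N_i}G_j.\tag{7}$$

Here $\rho_i$ is concave with bounded superlevel sets, $\rho_i^{\max}<\sup\rho_i$, and $\gamma_i$ is continuous with $\gamma_i\ge\gamma_i^\infty>0$. The parameters are chosen, as in [1], [3], so that every selection of $G_i$ on $[0,\infty)$ satisfies $\phi_i$.

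**Corollary IV.4.** Consider the contracts (7) with $X_i^0=G_i(0)\ne\emptyset$. Suppose each subsystem either satisfies its contract uniformly strongly, or satisfies it weakly and has a continuous vector field that is Lipschitz in $x_i$ on bounded sets. Then every network trajectory on $[0,\infty)$ satisfies $\bigwedge_i\phi_i$.

*Proof.* The funnels have open graphs and are bounded on bounded intervals. To see that they are nonblocking, take $y\in G_i(t)$. Choose $\bar y$ with $\rho_i(\bar y)>\rho_i^{\max}$, and a level $\ell$ with

$$\max\{\rho_i(y),\rho_i^{\max}-\gamma_i^\infty\}<\ell<\rho_i^{\max}.$$

Follow the segment from $y$ toward $\bar y$ until $\rho_i$ first equals $\ell$, and then stop. Concavity gives $\rho_i\ge\rho_i(y)$ on the segment, so this path is a selection if it is traversed fast enough.

By Proposition IV.1, every subsystem is an anchor, and Theorem III.7 applies. ∎

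The dependence on $w_i$ in this corollary need only be continuous. The feedback of [1] is unbounded near the funnel boundary, so it enters through the first alternative.

For Osgood networks, funnels can be dispensed with. The assumption and the guarantee may then be statements about entire signals.

**Theorem IV.5.** Let all subsystems be regular and let $I$ be Osgood. Let $\phi_i$ be any STL formula over $x_i$ whose robustness is determined on $[0,T]$. For compact sets $B_i$ and numbers $r_i$, define

$$\mathcal G_i=\{\text{signals }y:[0,T]\to B_i\ :\ \rho^{\phi_i}(y,0)\ge r_i\}.$$

Assume that each $\mathcal G_i$ is nonempty. Assume also that, for every input in $\prod_{j\in\mathcal N_i}\mathcal G_j$, every maximal solution of (2) from $X_i^0$ is defined on $[0,T]$ and belongs to $\mathcal G_i$.

Then every network trajectory on a subinterval $[0,T']$ extends to $[0,T]$, and every trajectory on $[0,T]$ satisfies $\rho^{\phi_i}(x_i,0)\ge r_i$ for all $i$.

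*Proof.* Let $x$ be a trajectory on $[0,T']$. Choose $x^0\in\prod_i\mathcal G_i$, and let $x_i^{n+1}$ be a solution on $[0,T]$ from $x_i(0)$ driven by $x^n$. By induction, these iterates exist and lie in $\prod_i\mathcal G_i$.

Lemma III.4 gives $x^n\to x$ uniformly on $[0,T']$. Every trajectory therefore stays in $\prod_iB_i$ up to time $T$, and so extends to $[0,T]$. For $T'=T$, continuity of robustness gives the stated bounds. ∎

Condition (O) is sharp here too. The network of Theorem III.9(b) is a counterexample with $\phi_i=G_{[0,T]}(-1\le x_i\le0)$, $B_i=[-1,0]$ and $r_i=0$.

## V. Case Study

Both examples are verified analytically.

### A. Room temperature regulation at the actuator limit

Consider the ring of $N\ge3$ rooms from [1],

$$\dot T_i=\alpha(T_{i-1}+T_{i+1}-2T_i)+\alpha_e(-1-T_i)+\alpha_h(50-T_i)\nu_i,$$

with $\alpha=0.05$, $\alpha_e=0.008$, $\alpha_h=0.0036$ and $\nu_i\in[0,1]$. We take $X_i^0=[5,16]$ and $\phi_i=G_{[200,1000]}(12\le T_i\le20)$. Each room uses a relay, with $\nu_i=1$ below $16$, $\nu_i=0$ above $16$, and $\nu_i\in[0,1]$ at $16$.

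Let $c$ solve $\dot c=0.172-0.0116c$ with $c(0)=5$. This function increases and stays below $15$. Set $G_i(t)=[c(t),16]$ and $A_i=G_{i-1}\times G_{i+1}$.

Under the assumption, $T_i-c$ increases whenever it is negative, and $T_i$ decreases whenever it exceeds $16$. The contract is thus weakly satisfied. The heater term is nonincreasing in $T_i$, so (3) holds with $\omega_{ii}=0$ and $\omega_{i,i\pm1}(r)=\alpha r$. Theorem III.7 gives, for every $N$,

$$\rho^{\phi_i}(T_i,0)\ge c(200)-12\approx1.86.$$

This value is optimal. For any valve inputs, and as long as $T_i\le50$, the differences $z_i=T_i-c$ satisfy

$$\dot z_i\le\alpha(z_{i-1}+z_{i+1}-2z_i)-0.0116z_i.$$

If all rooms start at $5$, comparison gives $T_i\le c$.

The same inequality rules out strong satisfaction of this contract under any valve input. If $T_i(0)=5$ and both internal inputs equal $c(t)-t$, the assumption holds at $t=0$ but $T_i(t)<c(t)$ for all small $t>0$. Hence [1, Thm. III.4] does not apply to it.

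### B. A ring with non-Lipschitz couplings

Consider a directed ring with $\omega_{ii}(r)=Lr$ and, near zero,

$$\omega_{i,i+1}(r)=r(\ln(1/r))^{\beta_i},\qquad\beta_i\ge0.$$

Then $\operatorname{sr}(\Omega(r))=Lr+r(\ln(1/r))^{\bar\beta}$, where $\bar\beta$ is the mean of the $\beta_i$. By Theorems IV.5 and III.9(b), the circular STL rule is valid for all rings with these moduli if and only if

$$\beta_1+\dots+\beta_N\le N.$$

One link may therefore have exponent $N$ when all others are Lipschitz. The scalar Osgood test applied to the whole vector field would require $\beta_i\le1$ for every link.

## VI. Conclusions

We extended the compositionality theorem of [1] to feedback loops whose contracts are only weakly satisfied. For admissible guarantees, forward uniqueness with measurable inputs, or the spectral Osgood condition, keeps the network in the closure of the guarantees. Backward uniqueness and open initial sets then recover the guarantees themselves. Converse results and examples show the limits of these conditions. For Osgood networks, the same reasoning applies to all satisfiable bounded-horizon STL contracts on compact state sets. Unbounded or hybrid local controllers are covered only when they are anchors or lie on no residual loop.
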